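\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\update}{\mathrm{Upd}}
\newcommand{\exptime}{\textsc{ExpTime}}

\title{Solving Request-Response Games with Costs\\ via a Single Safety Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weinert introduced quantitative reductions and used them to prove that solving request-response games with costs with respect to a bound is \exptime-complete, for non-negative integer costs and bounds given in binary.
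We give a short, self-contained proof of this theorem.
Adding a small surcharge to every edge does not change the answer, and it turns the problem into a safety game.
The proof needs no cap on the optimal cost, no determinacy theorem, and no algorithm for games with a liveness condition.

We also give a brief proof of Weinert's theorem that quantitative reductions preserve the costs of strategies.
Its second part, on strategies of infinite cost, requires that one of the players wins the original game.
We show that determinacy for each finite bound cannot replace this assumption.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Quantitative infinite games measure how well a reactive system meets its specification.
In a request-response game with costs, for example, Player~$0$ has to answer every request, and she is charged for the edges traversed while a request is waiting.
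The basic question is whether she can answer each request at a cost of at most~$b$.

Weinert~\cite{Weinert18,Weinert17} proved this question to be \exptime-complete as an application of his framework of quantitative reductions.
His proof first derives a cap on the optimal cost from the finite-state strategies of Wallmeier, H\"utten, and Thomas~\cite{WallmeierHuettenThomas03}.
It then reduces the game to a vertex-ranked game, appeals to a general theorem stating that such reductions preserve the costs of strategies, and removes an attractor.
What remains is a qualitative request-response game, which is in turn solved as a B\"uchi game.
The lower bound is inherited from Chatterjee, Henzinger, and Horn~\cite{ChatterjeeHenzingerHorn11}.

The shortest earlier argument for the upper bound that we know of is sketched in the introduction of~\cite{Weinert18} for the case where one counts steps, and it extends to arbitrary costs.
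One attaches a counter to each condition and requires that the counters stay bounded and that each of them is inactive infinitely often.
This generalized B\"uchi game is then handed to a nested fixed-point algorithm.
Weinert and Zimmermann~\cite{WeinertZimmermann17} treat Streett games with costs similarly.
If every move has cost one, then bounding the counters is enough and a safety game suffices, as in the work of Bruy\`ere, Hautem, and Randour~\cite{BruyereHautemRandour16}.
The difficulty thus lies in the edges of cost zero, along which a request can wait forever while its counter stands still.

In this work, we get rid of these edges.
For an explicit number~$K$, we replace each edge cost~$x$ by~$Kx+1$ and the bound~$b$ by~$K(b+1)-1$.
All costs are then positive, so one attractor computation solves the game.
The replacement is correct because Player~$0$, if she can meet the bound~$b$ at all, can do so while answering each request in fewer than~$K$ moves.

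\paragraph*{Contributions}
Our main contribution is this proof of Weinert's complexity theorem~\cite[Theorem~14]{Weinert18}.
The upper bound uses only K\"onig's lemma and the solution of safety games.
Unlike both arguments above, it solves no game with a liveness condition and involves no nested fixed point.
Its only substantial step, Lemma~\ref{lem:fast}, also yields Weinert's cap as a by-product.
We include a short proof of the lower bound, so that no earlier result on request-response games is used.

In addition, we reprove the preservation theorem on which Weinert's framework rests~\cite[Theorem~3]{Weinert18}.
Here the underlying idea is his, and we condense the case analysis into a single comparison.
The second part of that theorem needs the original game to be determined in the sense of having a winner.
We show that it fails under the bound-by-bound definition of determinacy stated in~\cite{Weinert18}.

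The individual devices we use have precedents.
The counters are those of~\cite{WeinertZimmermann17,Weinert18}, and attending to the conditions cyclically goes back to~\cite{WallmeierHuettenThomas03}.
For games without costs, the bound of Lemma~\ref{lem:fast} is known, and Horn et al.~\cite{HornThomasWallmeierZimmermann15} derive it from B\"uchi games.
Imitating a history of least rank is a standard way to obtain positional strategies (cf.~\cite{EmersonJutla91}), and trading liveness for safety by bounded counting appears, e.g., in~\cite{BernetJaninWalukiewicz02}.
Perturbing weights to remove cycles of weight zero is familiar from shortest-path and energy games~\cite{Bertsekas16,Kozachinskiy20}.
We have not found it applied to request-response games with costs.

After fixing notation in Section~\ref{sec:preliminaries}, we treat quantitative reductions in Section~\ref{sec:reductions} and request-response games with costs in Section~\ref{sec:rr}.
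These two sections are independent of each other.

\section{Preliminaries}
\label{sec:preliminaries}

We use the definitions of~\cite{Weinert18}.
Let $[n]=\{0,\dots,n-1\}$ and $\nats_\infty=\nats\cup\{\infty\}$.
An \emph{arena} $\arena=(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, with an initial vertex~$v_I$, whose vertices are divided between Player~$0$ and Player~$1$.
A \emph{play} is an infinite path from~$v_I$.
A \emph{strategy} for Player~$i$ selects a successor for each play prefix ending in~$V_i$, and a play or prefix is \emph{consistent} with the strategy if it follows these selections.

A \emph{memory structure} $\mem=(M,m_I,\update)$ has a finite set~$M$ of states, an initial state~$m_I$, and an update function $\update\colon M\times V\to M$.
The arena $\arena\times\mem$ has the initial vertex $(v_I,m_I)$ and an edge from $(v,m)$ to $(v',\update(m,v'))$ for each $(v,v')\in E$ and $m\in M$.
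The owner of $(v,m)$ is that of~$v$.
Every play~$\rho$ of~$\arena$ is the projection of exactly one play~$\ext(\rho)$ of $\arena\times\mem$.
A strategy has \emph{size} at most~$|M|$ if its moves depend only on the current vertex of $\arena\times\mem$.

\subsection{Qualitative Games}

The only qualitative games we solve are \emph{safety games}, in which Player~$0$ has to avoid a given set of vertices forever.
Whether she has a strategy to do so is decided by one attractor computation, in time linear in the number of edges~\cite{NerodeRemmelYakhnis96}.

\subsection{Quantitative Games}

A \emph{quantitative game} $\game=(\arena,\cost)$ assigns a cost in~$\nats_\infty$ to each play.
The cost of a strategy is the supremum (for Player~$0$) or the infimum (for Player~$1$) of the costs of the plays consistent with it.
Player~$0$ \emph{wins}~$\game$ if she has a strategy under which every play has finite cost.
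Player~$1$ wins~$\game$ if he has a strategy of cost~$\infty$.
A number $b\in\nats$ is a \emph{cap} of~$\game$ if Player~$0$ either does not win~$\game$ or has a strategy of cost at most~$b$.

\section{Quantitative Reductions}
\label{sec:reductions}

Let $\game=(\arena,\cost)$ and $\game'=(\arena\times\mem,\cost')$ be quantitative games and let $b\in\nats$.
Let $f\colon\nats_\infty\to\nats_\infty$ satisfy $f(0)<\dots<f(b+1)$ as well as $f(k)\geq f(b+1)$ for all $k>b$.
We write $\game\leq^{b+1}_{\mem,f}\game'$ if, for every play~$\rho$,
\[
\cost'(\ext(\rho))=f(\cost(\rho))\ \text{ if }\cost(\rho)\leq b,
\qquad
\cost'(\ext(\rho))\geq f(b+1)\ \text{ otherwise.}
\]
Projection is an isomorphism between the trees of play prefixes of the two arenas, and it respects ownership.
We may therefore regard the two games as having the same plays and the same strategies.

\begin{thm}
\label{thm:reduction}
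Let $\game\leq^{b+1}_{\mem,f}\game'$ with $b\in\nats$.
\begin{enumerate}
\item For each $k\leq b$ and each strategy~$\sigma$ of either player, $\cost(\sigma)=k$ if and only if $\cost'(\sigma)=f(k)$.
\item Assume that $b$ is a cap of~$\game$ and that one of the players wins~$\game$.
If Player~$1$ has a strategy~$\tau$ with $\cost'(\tau)\geq f(b+1)$, then he has a strategy of cost~$\infty$ in~$\game$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k\leq b$, and note that $f(k)<f(b+1)$, so $f(k)$ is finite.
By definition, if $\cost(\rho)$ is less than, equal to, or greater than~$k$, then $\cost'(\rho)$ is less than, equal to, or greater than~$f(k)$, respectively.
By trichotomy, these three implications are equivalences.
A nonempty subset of~$\nats_\infty$ has a given finite number as its supremum (infimum) precisely if it contains that number and no larger (smaller) one.
Applied to the costs of the plays consistent with~$\sigma$, this gives the first claim.

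If Player~$0$ won~$\game$, she would have a strategy of cost at most~$b$.
Playing it against~$\tau$ would produce a play~$\rho$ with $\cost'(\rho)\leq f(b)<\cost'(\tau)$, which is impossible.
So Player~$1$ wins~$\game$, which is the second claim.
\end{proof}

The first part uses none of the assumptions on caps and determinacy made in~\cite{Weinert18}.
In the second part, the existence of a winner cannot be weakened, since the conclusion implies it.
It is guaranteed whenever the plays of finite cost form a Borel set~\cite{Martin75}.
In~\cite{Weinert18}, however, a quantitative game is called determined if, for each $b\in\nats$, Player~$0$ has a strategy of cost at most~$b$ or Player~$1$ has one of cost greater than~$b$.

\begin{rem}
The second part of Theorem~\ref{thm:reduction} fails if, instead of the existence of a winner, we assume that both games are determined in this sense.
\end{rem}

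\begin{proof}
By the axiom of choice, there is a set $A\subseteq\{0,1\}^\omega$ such that neither player wins the game in which they alternately pick bits and Player~$0$ aims for a sequence in~$A$~\cite{GaleStewart53}.
Put a vertex of Player~$1$ with a self-loop in front of a finite arena for this game.
A play that loops forever costs~$0$.
A play that leaves after~$k$ loops costs~$k$ if the subsequent bit sequence is in~$A$, and~$\infty$ otherwise.

For every~$b$, Player~$1$ ensures a cost greater than~$b$ by leaving after $b+1$ loops, so this game is determined in the above sense.
Neither player wins it, as a winning strategy would yield one in the bit game.
Hence every~$b$ is a cap.
Reducing the game to itself via a one-state memory and the identity gives the counterexample.
\end{proof}

\section{Request-Response Games with Costs}
\label{sec:rr}

A \emph{request-response game with costs}~$\game$ consists of an arena with~$n$ vertices and of $d\geq1$ \emph{conditions}.
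Each condition $c\in[d]$ has sets $Q_c,P_c\subseteq V$ and edge costs $\cost_c\colon E\to\nats$, which are summed along paths.
In a play $\rho=v_0v_1\cdots$, a position~$j$ with $v_j\in Q_c$ is a \emph{request} for~$c$.
It is \emph{answered} at the first position $j'\geq j$ with $v_{j'}\in P_c$, and its cost is $\cost_c(v_j\cdots v_{j'})$.
A request that is never answered has cost~$\infty$.
Finally, $\cost(\rho)$ is the supremum of the costs of all requests, or~$0$ if there are none.
All numbers in the input are written in binary.

The rest of this section proves the following result.

\begin{thm}
\label{thm:main}
The following problem is \exptime-complete:
``Given a request-response game with costs~$\game$ and $b\in\nats$, does Player~$0$ have a strategy of cost at most~$b$ in~$\game$?''
\end{thm}

\subsection{Answering Requests Quickly}

Let $\pi=v_0\cdots v_j$ be a play prefix.
Condition~$c$ is \emph{open} after~$\pi$ if some request for~$c$ in~$\pi$ is not answered in~$\pi$.
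The \emph{counter} of~$c$ is
\[
w_c(\pi)=\max\{\cost_c(v_k\cdots v_j)\mid k\leq j,\ v_k\in Q_c,\text{ and }v_k,\dots,v_{j-1}\notin P_c\},
\]
where $\max\emptyset=\bot$ and $\bot<0$.
The \emph{configuration} of~$\pi$ is $(v_j,w_0(\pi),\dots,w_{d-1}(\pi))$.

The configuration tells us which conditions are open: $c$ is open if and only if $w_c\neq\bot$ and $v_j\notin P_c$.
Together with the next vertex~$v$, it also determines the next configuration.
Indeed, if~$c$ is open, its counter grows by $\cost_c(v_j,v)$.
If not, the counter becomes~$0$ if $v\in Q_c$, and~$\bot$ otherwise.

A counter never exceeds the cost of the request attaining its maximum, and at the position where a request is answered, the counter is at least the cost of that request.
Moreover, if all edge costs are positive, an unanswered request drives its counter to infinity.
This gives the following.

\begin{rem}
\label{rem:counters}
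A play has cost at most~$b$ if and only if no counter ever exceeds~$b$ and every request is answered.
If all edge costs are positive, the first requirement implies the second.
\end{rem}

Fix $b\in\nats$ and put
\[
N=n(b+2)^d \qquad\text{and}\qquad K=dN.
\]
There are at most~$N$ configurations in which no counter exceeds~$b$.
To speed up a given strategy, Player~$0$ attends to one condition at a time.
She pretends that the current configuration was reached by the history that is most favorable for that condition.

\begin{lem}
\label{lem:fast}
If Player~$0$ has a strategy of cost at most~$b$, then she has one of cost at most~$b$ and size at most~$K$ that answers every request in fewer than~$K$ moves.
\end{lem}

\begin{proof}
Let~$\sigma$ have cost at most~$b$, let~$H$ be the set of play prefixes consistent with~$\sigma$, and let~$S$ be the set of their configurations.
No counter in~$S$ exceeds~$b$, so $|S|\leq N$.

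For $\pi\in H$ and $c\in[d]$, consider the tree of those extensions of~$\pi$ in~$H$ along which~$c$ is open at all times from the end of~$\pi$ onwards.
Its root is~$\pi$, and it is empty if~$c$ is not open after~$\pi$.
As~$\sigma$ answers every request, this tree has no infinite branch.
By K\"onig's lemma, it has a finite number $h_c(\pi)$ of nodes.
If~$c$ is open after~$\pi$ and $\pi v\in H$, then $h_c(\pi v)<h_c(\pi)$.
For each $s\in S$, choose among the prefixes in~$H$ with configuration~$s$ one that minimizes~$h_c$.
Call it~$\pi_{s,c}$, and let $r_c(s)=h_c(\pi_{s,c})$.

The new strategy divides the play into \emph{phases}, devoted in turn to the conditions $0,1,\dots,d-1,0,1,\dots$.
A phase for~$c$ ends with the first of its positions at which~$c$ is not open, and the next phase begins at the following position.
If it is Player~$0$'s turn in configuration $s\in S$ during a phase for~$c$, she moves to $\sigma(\pi_{s,c})$.

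Consider a position with configuration $s\in S$ in a phase for~$c$.
Let~$v$ be the next vertex and~$s'$ the next configuration.
No matter who moves, $\pi_{s,c}v$ belongs to~$H$ and has configuration~$s'$.
Hence $s'\in S$, and by induction the play never leaves~$S$.
Furthermore, if the phase continues, then~$c$ is open in~$s$, and so
\[
r_c(s')\leq h_c(\pi_{s,c}v)<h_c(\pi_{s,c})=r_c(s).
\]
Thus no configuration repeats within a phase, and each phase has at most~$N$ positions.

A request for~$c$ is answered by the end of the current or next phase for~$c$, hence in fewer than $dN=K$ moves.
Since the play stays in~$S$, its cost is at most~$b$ by Remark~\ref{rem:counters}.
Finally, the strategy only has to remember a pair in $S\times[d]$.
\end{proof}

\subsection{Reducing to a Safety Game}

Lemma~\ref{lem:fast} allows us to charge for every move.

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
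Let~$\game^+$ be the game~$\game$ with the edge costs
\[
\cost^+_c(e)=K\cdot\cost_c(e)+1,\qquad\text{and let}\qquad b^+=K(b+1)-1.
\]
A request that is answered after~$\ell$ moves at cost~$x$ in~$\game$ has cost $Kx+\ell$ in~$\game^+$.
If $Kx+\ell\leq b^+$, then $x\leq b$.
Conversely, if $x\leq b$ and $\ell<K$, then $Kx+\ell\leq b^+$.
By Lemma~\ref{lem:fast}, Player~$0$ therefore has a strategy of cost at most~$b$ in~$\game$ if and only if she has one of cost at most~$b^+$ in~$\game^+$.

All edge costs in~$\game^+$ are positive.
By Remark~\ref{rem:counters}, her task there is just to keep all counters at most~$b^+$.
This is a safety game on the configurations of~$\game^+$, in which all configurations with a larger counter are merged into a losing sink.
It has at most $n(b^++2)^d+1$ vertices.
The logarithm of this number is in $\mathcal{O}(d\log(2dn)+d^2\log(b+2))$, which is polynomial in the length of the input.
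So the safety game can be built and solved in exponential time.
\end{proof}

We did not need a cap, but Lemma~\ref{lem:fast} provides the one of~\cite[Lemma~12]{Weinert18} and thereby solves the optimization problem as well.

\begin{cor}
\label{cor:cap}
Let~$W$ be the largest edge cost in~$\game$.
Then $B=d2^dnW$ is a cap of~$\game$.
If Player~$0$ wins~$\game$, the least cost of a strategy for her is computable in exponential time and is attained by a strategy of size at most $dn(B+2)^d$.
\end{cor}

\begin{proof}
A winning strategy has cost~$0$ once all edge costs are set to zero.
Lemma~\ref{lem:fast} with $b=0$ turns it into a strategy that answers every request in fewer than $d2^dn$ moves, and hence has cost at most~$B$ in~$\game$.
A binary search on $\{0,\dots,B\}$ finds the least cost, and Lemma~\ref{lem:fast} for that cost bounds the size.
\end{proof}

The surcharge keeps the proof short at the price of a safety game larger than the generalized B\"uchi game mentioned in the introduction.
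If the exponent matters, one can instead keep the original costs and let the safety game record the configuration, the condition of the current phase, and the length of that phase.
Player~$0$ loses if a counter exceeds~$b$ or a phase has more than~$N$ positions.
Safe plays have cost at most~$b$ by Remark~\ref{rem:counters}, and the strategy constructed in Lemma~\ref{lem:fast} is safe.
This game has at most $dN^2+1$ vertices.

\subsection{The Lower Bound}

Hardness is known even if all costs are zero~\cite{ChatterjeeHenzingerHorn11}.
We borrow from that work the idea of storing the tape of a Turing machine in the open conditions.
With costs available, a single edge suffices to test a tape cell.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Every language in \exptime{} is accepted by an alternating one-tape Turing machine using polynomial space~\cite{ChandraKozenStockmeyer81}.
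Fix such a machine, with initial state~$q_0$, and assume that each non-halting state has a transition for each letter.
Let the input, padded with blanks, be $x_0\cdots x_{m-1}$, where the head starts on cell~$0$ and never leaves the cells in~$[m]$.
We use a condition $(i,a)$ for each cell~$i$ and letter~$a$, and one more condition~$*$.
The arena, which is constructible in polynomial time, is as follows.
\begin{itemize}
\item The initial vertex requests~$*$ and all $(i,x_i)$, and it leads to $(q_0,0)$.
\item At a vertex $(q,i)$ with~$q$ non-halting, Player~$0$ announces a letter~$a$ by moving to $(q,i,a)$.
This edge costs~$1$ for all conditions $(i,a')$ with $a'\neq a$.
All other costs in the game are~$0$.
\item At $(q,i,a)$, a transition~$\delta$ for~$q$ and~$a$ is picked, by Player~$0$ if~$q$ is existential and by Player~$1$ otherwise.
Suppose~$\delta$ writes~$a'$, enters~$q'$, and takes the head to~$i'$, where we put $i'=i$ if it would leave~$[m]$.
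The play then proceeds to $(q',i')$ via a vertex $(i,\delta)$, which requests $(i,a')$ and answers all $(i,a'')$ with $a''\neq a'$.
\item A vertex $(q,i)$ with~$q$ halting only has a self-loop.
It answers all conditions if~$q$ is accepting, and none otherwise.
\end{itemize}
As long as Player~$0$ announces the letters actually scanned, the play follows a computation of the machine.
By induction, at each non-accepting vertex $(q,i)$ the open conditions are then exactly~$*$ and the pairs $(j,a)$ such that cell~$j$ holds~$a$.
Hence a true announcement charges no open condition, whereas the first false one does.
Also, $*$ is answered only in accepting states.
So a play has cost~$0$ if and only if all announcements are true and an accepting state is reached.
Consequently, Player~$0$ has a strategy of cost~$0$ if and only if the machine accepts.
\end{proof}

\section{Conclusion}

We have reproved that solving request-response games with costs with respect to a bound is \exptime-complete.
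Since Player~$0$ never needs more than exponentially many moves to answer a request, a surcharge with polynomially many bits makes all costs positive, and only a safety game remains.
We have also shortened the proof that quantitative reductions preserve the costs of strategies and identified the form of determinacy that it requires.

Weinert's results on vertex-ranked games are not needed for either proof, and we have not revisited them.
It would be interesting to know for which other quantitative conditions a surcharge removes the liveness requirement.

\begin{thebibliography}{99}

\bibitem{BernetJaninWalukiewicz02}
J.~Bernet, D.~Janin, and I.~Walukiewicz.
Permissive strategies: from parity games to safety games.
\emph{RAIRO Theor.\ Inform.\ Appl.} 36(3), 2002.

\bibitem{Bertsekas16}
D.~P. Bertsekas.
Robust shortest path planning and semicontractive dynamic programming.
arXiv:1608.01670, 2016.

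\bibitem{BruyereHautemRandour16}
V.~Bruy\`ere, Q.~Hautem, and M.~Randour.
Window parity games: an alternative approach toward parity games with time bounds.
In \emph{GandALF 2016}. Full version: arXiv:1606.01831.

\bibitem{ChandraKozenStockmeyer81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{J.~ACM} 28(1):114--133, 1981.

\bibitem{ChatterjeeHenzingerHorn11}
K.~Chatterjee, T.~A. Henzinger, and F.~Horn.
The complexity of request-response games.
In \emph{LATA 2011}, LNCS 6638, pages 227--237.

\bibitem{EmersonJutla91}
E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS 1991}, pages 368--377.

\bibitem{GaleStewart53}
D.~Gale and F.~M. Stewart.
Infinite games with perfect information.
In \emph{Contributions to the Theory of Games II}, pages 245--266. Princeton University Press, 1953.

\bibitem{HornThomasWallmeierZimmermann15}
F.~Horn, W.~Thomas, N.~Wallmeier, and M.~Zimmermann.
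Optimal strategy synthesis for request-response games.
\emph{RAIRO Theor.\ Inform.\ Appl.} 49(3), 2015. arXiv:1406.4648.

\bibitem{Kozachinskiy20}
A.~Kozachinskiy.
Polyhedral value iteration for discounted games and energy games.
arXiv:2007.08575, 2020.

\bibitem{Martin75}
D.~A. Martin.
Borel determinacy.
\emph{Ann.\ of Math.} 102(2):363--371, 1975.

\bibitem{NerodeRemmelYakhnis96}
A.~Nerode, J.~B. Remmel, and A.~Yakhnis.
McNaughton games and extracting strategies for concurrent programs.
\emph{Ann.\ Pure Appl.\ Logic} 78:203--242, 1996.

\bibitem{WallmeierHuettenThomas03}
N.~Wallmeier, P.~H\"utten, and W.~Thomas.
Symbolic synthesis of finite-state controllers for request-response specifications.
In \emph{CIAA 2003}, LNCS 2759, pages 11--22.

\bibitem{Weinert18}
A.~Weinert.
Quantitative reductions and vertex-ranked infinite games.
In \emph{GandALF 2018}. arXiv:1809.03887.

\bibitem{Weinert17}
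A.~Weinert.
Quantitative reductions and vertex-ranked infinite games (full version).
arXiv:1704.00904.

\bibitem{WeinertZimmermann17}
A.~Weinert and M.~Zimmermann.
Easy to win, hard to master: optimal strategies in parity games with costs.
\emph{Log.\ Methods Comput.\ Sci.} 13(3:29), 2017.

\end{thebibliography}

\end{document}
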